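# Keeping majority data improves the optimal worst-class error in imbalanced classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard remedy for class imbalance is to discard majority examples, and theory has largely endorsed it on the grounds that the minority class is the bottleneck. We determine what the discarded examples are worth when the classes are linearly separable, or nearly so. Take $m$ minority and $n\ge m$ majority examples in $\mathbb R^d$. The majority distribution is arbitrary. The minority distribution is log-concave or, more generally, a convex measure, which allows power-law tails.

Among linear classifiers in dimension $d\ge2$, subsampling is minimax optimal, with worst-class error of order $d/m$ whatever the value of $n$. Among all classifiers, the minimax worst-class error for each fixed $d$ is

$$\Theta\Big(m^{-\frac{d-1}{2d}}\;n^{-\frac{d+1}{2d}}\Big).$$

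A single learner attains this rate for bounded, light and heavy tails, and the larger exponent belongs to the majority class. When $d$ grows, $O(d)$ log-concave minority examples and $\exp(O(\log^2 d\,\log^2(1/\epsilon)))$ majority examples suffice for error $\epsilon$. Polynomially many majority examples do not.

## 1. Introduction

Take $n$ majority examples uniform on $[0,1]$ and $m\ll n$ minority examples uniform on $[-1,0]$. A hard-margin SVM cuts the gap between the two samples in half, and its expected worst-class error is of order $1/m$. Subsampling the majority leaves this order unchanged. Yet a threshold placed at the leftmost majority example has error of order $1/n$.

Now move to the plane, and let the classes be uniform on two unknown convex bodies that touch. A separating line has an angle as well as an offset, and the majority sample need not reveal that angle. We will see that no linear learner can guarantee better than order $1/m$. The best achievable error is nevertheless of order $m^{-1/4}n^{-3/4}$. Ignoring constants, with a hundred minority and a million majority examples, this is $10^{-5}$ instead of $10^{-2}$.

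These examples bear on a question raised by Arjovsky, Chaudhuri & Lopez-Paz (2022). For separable one-dimensional samples from two mirror-image distributions, they showed that subsampling can improve the worst-class error of the SVM, depending on the tails. They proposed it as a route to optimal worst-class error. Experiments (Idrissi et al., 2022) and minimax bounds for overlapping classes (Chatterji et al., 2022) point the same way. But a comparison between two SVMs does not tell us what the optimal error is, or whether it can be reached once the data are gone.

**Contribution.** We answer both questions in every fixed dimension, with no symmetry between the classes and no assumption on the shape of the majority. First, subsampling is minimax optimal among linear classifiers (Section 2). Second, tools from convex geometry (Section 3) give the minimax error among all classifiers, with no logarithmic gap (Section 4). It is smaller by the factor $(m/n)^{(d+1)/2d}$. The main takeaway is:

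> *For separable classes with a convex minority, doubling the majority sample lowers the minimax rate more than doubling the minority sample does. Collecting this gain requires a nonlinear classifier.*

We then show that majority examples can replace minority examples in high dimensions too, at a quasi-polynomial price (Section 5). Section 6 reviews related work, and the proofs are in the appendices.

## 2. Learning setup

We observe $n$ examples from a majority distribution $D^+$ and $m\le n$ examples from a minority distribution $D^-$ on $\mathbb R^d$, all independent. We identify a classifier with the Borel set $A$ on which it predicts the minority class. Its worst-class error is

$$\mathrm{wce}(A)=\max\{D^+(A),\ D^-(A^c)\}.$$

A *learner* is a possibly randomized rule mapping the data to such a set. It is *linear* if it always outputs a halfspace.

We make two assumptions. First, the pair $(D^+,D^-)$ is **$\eta$-separable**: some halfspace $H^*$ has $\mathrm{wce}(H^*)\le\eta$. Arjovsky et al. work with $\eta$ of order at most $1/n$. Second, the minority is a convex measure in the sense of Borell (1975).

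**Definition 1.** Let $\alpha>0$. A distribution on $\mathbb R^d$ is *$\alpha$-convex* if it has a density $f$ such that $f^{-1/(d+\alpha)}:\mathbb R^d\to(0,\infty]$ is convex.

Log-concave distributions are $\alpha$-convex for every $\alpha$. The property survives invertible affine maps and conditioning on convex sets. Since $D^-$ has a density, we always take $H^*$ to be open.

### 2.1. Training algorithm

Our baseline is the hard-margin SVM, which minimizes $|w|^2$ subject to $y_i(\langle w,x_i\rangle+b)\ge1$. We write SUB for the SVM trained on $m$ examples from each class. The following is the classical leave-one-out bound (Vapnik, 1998), applied to one class at a time.

**Lemma 1.** *Let the pair be $0$-separable and let $D^-$ have a density. The SVM $A$ trained on $m\ge1$ minority and $n\ge1$ majority examples satisfies*

$$\mathbb E\,D^-(A^c)\le\frac{d+1}{m+1},\qquad \mathbb E\,D^+(A)\le\frac{d+1}{n+1}.$$

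### 2.2. Comparing subsampling with other linear solutions

By Lemma 1, SUB has expected worst-class error $O(d/m)$, as does the SVM on all the data. No linear learner improves on this order.

**Theorem 1 (Linear classifiers).** *There is an absolute constant $c>0$ with the following property. Let $n\ge m\ge d\ge2$. For every linear learner, there is a $0$-separable pair of uniform distributions on convex bodies on which $\mathrm{wce}\ge cd/m$ with probability at least $1/4$.*

This covers every method that ends in a linear classifier, including reweighting, class-dependent margins, threshold moving and synthetic oversampling. The proof applies even to learners that output an arbitrary convex minority region.

## 3. Some convex geometry

To do better, we enclose the majority sample in a slightly inflated copy of its convex hull. The inflation we need is the illumination body of Werner (1994). In this section $d\ge2$.

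**Definition 2.** Let $S$ be a finite list of points and $0<\rho\le1$. If $\mathrm{conv}(S)$ has positive volume, set

$$I_\rho(S)=\{x:\ \mathrm{vol}\,\mathrm{conv}(S\cup\{x\})\le(1+\rho)\,\mathrm{vol}\,\mathrm{conv}(S)\}.$$

Otherwise $I_\rho(S)$ is the affine hull of $S$, which is empty when $S$ is.

Two deterministic facts will control the two class errors.

**Lemma 2 (Small caps).** *If an open halfspace $H$ contains no point of $S$, then* $\mathrm{vol}(I_\rho(S)\cap H)\le C_d\,\rho\,\mathrm{vol}\,\mathrm{conv}(S)$.

**Lemma 3 (Few outliers).** *At most $C_d\,\rho^{-\frac{d-1}{d+1}}$ entries $x$ of $S$ satisfy $x\notin I_\rho(S\setminus x)$, where $S\setminus x$ is the list with that entry removed.*

Lemma 3 is a form of the vertex-dropping theorem of Reisner, Schütt & Werner (2001). We include a short proof.

We also need to extrapolate the minority density beyond its sample. Given points with empirical mean $\hat\mu$ and empirical covariance $\hat\Sigma$, call $\hat\Sigma^{-1/2}(x-\hat\mu)$ the *whitened coordinates* of $x$. Convex measures are known to have polynomially decaying densities (see Bobkov, 2007). The next lemma is an empirical version of that fact.

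**Lemma 4 (Tail envelope).** *Draw $k\ge d+1$ independent points from an $\alpha$-convex distribution. With probability at least $0.99$, the density of that distribution in whitened coordinates is everywhere at most $C_{d,\alpha,k}\,(1+|x|)^{-d-\alpha}$.*

## 4. Results for fixed dimension

**Theorem 2 (Minimax worst-class error).** *Let $d\ge1$, $\alpha>0$, $0\le\eta\le1/2$ and $n\ge m\ge1$. There are positive constants $C=C(d,\alpha)$ and $c=c(d)$ such that the following hold.*

*(a) Let $0<\delta<1/2$ and $m\ge C\log(1/\delta)$. There is a learner, given $\eta$ and $\delta$ but not $\alpha$, with this guarantee. On every $\eta$-separable pair with $\alpha$-convex minority, with probability at least $1-\delta$,*

$$\mathrm{wce}\le C\Big(\eta+\frac{\log(1/\delta)}m\Big)^{\frac{d-1}{2d}}\Big(\eta+\frac{\log(1/\delta)}n\Big)^{\frac{d+1}{2d}}.$$

*(b) For every learner, there is an $\eta$-separable pair of uniform distributions on convex bodies on which, with probability at least $1/6$,*

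$$\mathrm{wce}\ge c\Big(\eta+\frac1m\Big)^{\frac{d-1}{2d}}\Big(\eta+\frac1n\Big)^{\frac{d+1}{2d}}.$$

For fixed $\delta<1/6$, the bounds match in $m$, $n$ and $\eta$ simultaneously. Part (b) with $n=m$ shows that any learner which first subsamples the majority at random to size $m$ has minimax error of order at least $\eta+1/m$. Subsampling is therefore rate-optimal exactly when $\eta+1/n\gtrsim1/m$. In the separable regime $\eta\lesssim 1/n$, it loses a factor of order at least $\sqrt{n/m}$.

The upper bound allows any majority distribution, while the lower bound uses a uniform one. Assuming a log-concave majority would thus not improve the rate. Some assumption on the minority is necessary: without one, order $1/m$ cannot be beaten for $d\ge2$ (Remark 1 in Appendix C).

### 4.1. The learner

We describe the case $\eta=0$ and $d\ge2$, to which Appendix C reduces the rest. At the cost of a factor of two, suppose we have two independent samples of size $m$ from $D^-$ and two of size $n$ from $D^+$. Fix an integer $k$ with $100(d+1)\le k<m$.

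**Step 1.** Train the SVM on the first pair of samples. Let $G=\{x:\langle w,x\rangle+b\ge0\}$ be its majority side. Predict minority outside $G$.

**Step 2.** Let $s$ be the $(k+1)$-th largest value of $\langle w,\cdot\rangle$ on the second minority sample, and let $G'=\{x:\langle w,x\rangle>s\}$. Whiten the space using the $k$ examples of that sample which lie in $G'$.

**Lemma 5 (Localization).** *With probability at least $0.97$,*

$$G\subseteq G',\qquad D^-(G')\le\frac{100(k+1)}m,\qquad D^+(G^c)\le\frac{100(d+1)}n.$$

*Given $G$ and $G'$, the $k$ examples in $G'$ are independent draws from $\nu=D^-(\cdot\mid G')$.*

Thus the $k$ most extreme minority examples reveal the position and scale of the part of the minority that the SVM gets wrong. The last step recovers most of that part.

**Step 3.** Let $S$ be the second majority sample. In whitened coordinates, set $B_{-1}=\emptyset$ and, for $j\ge0$,

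$$B_j=\{|x|\le2^j\},\qquad \rho_j=(j+1)^6\rho,\qquad\text{where }\rho=(m/n)^{\frac{d+1}{2d}}.$$

At a point $x\in G\cap(B_j\setminus B_{j-1})$, predict majority if $\rho_j>1$ or $x\in I_{\rho_j}(S\cap B_j)$. Predict minority otherwise.

Lemma 2 makes the minority error of order $\rho/m$, and Lemma 3 makes the majority error of order $\rho^{-(d-1)/(d+1)}/n$. Our choice of $\rho$ equates the two. For fixed $d$, the learner runs in polynomial time.

### 4.2. The three tail types

Arjovsky et al. found that the effect of subsampling on the SVM depends on the extreme value type of the data. Theorem 2 covers examples of all three types.

**Example 1: Weibull type.** Uniform distributions on convex bodies are log-concave. By part (b), they are already the hardest case.

**Example 2: Gumbel type.** Gaussian and Laplace distributions are log-concave. For $d=1$ and $\eta=O(1/n)$, Arjovsky et al. obtain error $O(1/n)$ for SUB from the mirror symmetry of the classes. Part (a) gives the same order without symmetry.

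**Example 3: Fréchet type.** The multivariate Student distribution with $\alpha$ degrees of freedom is $\alpha$-convex. The rate holds even if the minority has no mean.

## 5. Results for high dimensions

The constant in Theorem 2 grows quickly with $d$. We now ask whether majority data can beat the linear benchmark $d/m$ uniformly in the dimension. All constants in this section are absolute.

**Theorem 3.** *Let $d\ge2$, $0<\epsilon\le1/2$, $m\ge Cd$ and*

$$\frac n{\log n}\ge m\,\exp\big(C\log^2d\,\log^2(1/\epsilon)\big).$$

*There is a learner that achieves $\mathrm{wce}\le\epsilon\,d/m$ with probability at least $0.9$ on every $\frac1{100n}$-separable pair with log-concave minority.*

In particular, $O(d)$ minority examples suffice for any target error $\epsilon$, given enough majority examples. Linear learners need order $d/\epsilon$. The key is that, on convex sets, one fixed Gaussian controls all suitably normalized log-concave distributions.

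**Lemma 6 (Gaussian envelope).** *Let $d\ge2$. There is a centered Gaussian distribution $\gamma$ on $\mathbb R^d$ with the following property. Let $\nu$ be log-concave, with mean of norm at most $1$ and covariance between $\frac12I$ and $2I$. For every convex set $U$ and $0<\epsilon\le1/2$,*

$$\nu(U)\ge\epsilon\quad\Longrightarrow\quad\gamma(U)\ge\exp\big(-C\log^2d\,\log^2(1/\epsilon)\big).$$

The learner keeps Steps 1 and 2. It then repeatedly adds to the minority region a halfspace that avoids the majority sample and covers enough new Gaussian mass.

The price in Theorem 3 cannot be made polynomial.

**Theorem 4.** *Let $n\ge m\ge2$ and $d\ge1+32\log(40n)$. For every learner, there is a $0$-separable pair with log-concave minority on which, with probability at least $1/6$,*

$$\mathrm{wce}\ge\exp\big(-C\sqrt{\log m\,\log n}\big).$$

Suppose $d$ and $m$ are polylogarithmic in $n$ and satisfy the hypotheses of both theorems. Then the minimax error is $\exp(-(\log n)^{1/2+o(1)})$. So the power $2$ of $\log(1/\epsilon)$ in Theorem 3 is optimal, and the constant in Theorem 2 cannot be polynomial in $d$.

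## 6. Related work

Chaudhuri et al. (2023) extend the extreme value analysis of subsampling to groups and to spherically symmetric multivariate data. Kini et al. (2021), Loffredo et al. (2024) and Lyu et al. (2025) give high-dimensional asymptotics for imbalanced linear classifiers. These works study particular linear procedures.

Chatterji et al. (2022) prove that subsampling is minimax optimal for Lipschitz class-conditional densities, and observe that beating it requires further structure. The error bounds of Aghbalou et al. (2023) are likewise governed by the minority sample size. Theorem 2 identifies a structure under which both sample sizes matter. Balcan & Zhang (2017) learn halfspaces under convex measures, but place the assumption on the distribution of all inputs. Theorem 1 is a class-wise analogue of the lower bound of Long (1995).

The closest algorithmic work is by Lee, Mehrotra & Zampetakis (2026). They learn from a single class, given a reference distribution that dominates the data. Under a bounded density ratio they reach error $\tilde O(n^{-1/2})$, and they show that improper learning is necessary in their model. The greedy step behind Theorem 3 is a variant of their iterative procedure. Here no reference distribution is supplied. We build one from the minority's extreme examples, which produces the joint dependence on $m$ and $n$, and the sharp exponents then come from Lemmas 2 and 3.

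Dilating a sample's hull to estimate its support goes back to Ripley & Rasson (1977). Lemma 6 rests on recent theorems of Klartag & Lehec (2025) and Bizeul & Klartag (2025).

## 7. Conclusions

For separable classes with a convex minority, subsampling is minimax optimal among linear classifiers when $d\ge2$, and polynomially suboptimal among all classifiers. We determined the exact rate in each fixed dimension. In high dimensions, majority data can still replace minority data, at a quasi-polynomial price.

Two questions remain open. We do not know whether a polynomial gain is possible when $m$ and $n$ are both polynomial in $d$. We also have no efficient implementation of the high-dimensional learner.

## A. Proofs for linear classifiers

*Proof. (Of Lemma 1)* The sample is almost surely strictly separable, and the SVM solution is unique. The optimality conditions express $(w,0)$ as a nonnegative combination of the vectors $y_i(x_i,1)$ over active constraints. By Carathéodory's theorem for cones, $d+1$ of these vectors suffice. Deleting any other example preserves the optimality conditions, and hence the solution.

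So at most $d+1$ examples are misclassified by the SVM trained without them. Add one independent example to either class and use exchangeability within that class. ∎

*Proof. (Of Theorem 1)* Write points as $(x,t)\in\mathbb R^\ell\times\mathbb R$ with $\ell=d-1$. Put $\sigma=\ell/(400m)$ and $\tau=\sigma/\sqrt\ell$. By the Gilbert–Varshamov bound, there is a set $\Theta\subseteq\{\pm1\}^\ell$ of size at least $\max\{2,e^{\ell/8}\}$ with pairwise Hamming distances at least $\ell/4$.

For $\theta\in\Theta$, let the minority $Q_\theta$ be uniform on

$$K_\theta=\{x\in[-1,1]^\ell,\ \ \tau\langle\theta,x\rangle-1\le t\le\tau\langle\theta,x\rangle\}.$$

Let the majority $P$ be uniform on the cone $\{|x|\le t\le s\}$, with $s>0$ chosen below. Since $\tau|\theta|<1$, each pair is $0$-separable.

*The data do not identify $\theta$.* Let $\bar Q$ have $x$ uniform on the cube and, independently, $t$ with density $e^{-\mathrm{dist}(t,[-1,0])/\sigma}/(1+2\sigma)$. Under $Q_\theta$, the mean of $\mathrm{dist}(t,[-1,0])$ given $x$ is at most $\tau^2\langle\theta,x\rangle^2/2$. Hence

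$$\mathrm{KL}(Q_\theta^m\,\|\,\bar Q^m)\le m(2\sigma+\sigma/6)\le3\ell/400.$$

The majority sample carries no information on $\theta$. So any estimator recovers a uniformly random $\theta$ with probability at most $3/4$. For $\ell\ge16$ this follows from Fano's inequality. For $\ell<16$, Pinsker's inequality bounds the probability by $\frac12+\sqrt{3\ell/800}\le\frac34$.

*An accurate halfspace does identify $\theta$.* Fix $\theta\ne\theta'$ and let $\Delta(x)=\tau|\langle\theta-\theta',x\rangle|$. For $x$ uniform on the cube,

$$\sigma^2/3\le\mathbb E\Delta^2\le4\sigma^2/3,\qquad \mathbb E\Delta^4\le3(\mathbb E\Delta^2)^2.$$

Hölder's inequality gives $\mathbb E\Delta\ge\sigma/3$, so $\mathbb E[\Delta\,1_{\Delta\le1}]\ge\mathbb E\Delta-\mathbb E\Delta^2\ge\sigma/4$.

Let $W$ be the set of $(x,t)$ with $x$ in the cube, $\Delta(x)\le1$, and $t$ between $\tau\langle\theta,x\rangle$ and $\tau\langle\theta',x\rangle$. Then $W=-W$, $W\subseteq K_\theta\cup K_{\theta'}$, and $\mathrm{vol}(W)\ge2^\ell\sigma/4$. Choose $s$ so small that

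$$\mathrm{vol}(W\cap(2p-W))\ge\tfrac12\mathrm{vol}(W)$$

for every $p$ in the cone and each of the finitely many pairs $\theta\ne\theta'$.

Suppose $A$ is convex and $P(A)<1$. Then some $p$ in the cone lies outside $A$, so $A$ never contains both $y$ and $2p-y$. It follows that $\mathrm{vol}(W\setminus A)\ge\mathrm{vol}(W)/4$, and therefore

$$Q_\theta(A^c)+Q_{\theta'}(A^c)\ge\sigma/16.$$

Thus a halfspace has worst-class error below $\sigma/32$ for at most one $\theta$. By the first part, there is a $\theta$ on which the learner's error is at least $\sigma/32$ with probability at least $1/4$. ∎

## B. Proofs for convex geometry

We write $B$ for the unit ball and $h_K$ for the support function of $K$.

*Proof. (Of Lemma 2)* Let $K=\mathrm{conv}(S)$. If $\mathrm{vol}(K)=0$, then $I_\rho(S)$ is a null set. Otherwise, let the facets $F$ of $K$ have areas $|F|$ and outer unit normals $u_F$. Adding a point $x$ increases the volume by

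$$\phi(x)=\frac1d\sum_F|F|\,\big(\langle x,u_F\rangle-h_K(u_F)\big)_+ .$$

This function is convex and tends to infinity with $|x|$. So $M=I_\rho(S)\cap\overline H$ is compact and convex, and we may assume it has positive volume.

Let $\Delta\subseteq M$ be a simplex of largest volume, with vertices $x_0,\dots,x_d$, and let $L=\mathrm{conv}(K\cup\Delta)$. Minkowski's first inequality (Schneider, 2014) is the first step in

$$\mathrm{vol}(K)^{\frac{d-1}d}\,\mathrm{vol}(L)^{\frac1d}\le\frac1d\sum_F|F|\,h_L(u_F)\le\mathrm{vol}(K)+\sum_{i=0}^d\phi(x_i)\le\big(1+(d+1)\rho\big)\mathrm{vol}(K).$$

Since $\Delta$ and $K$ lie on opposite sides of $\partial H$, and $\rho\le1$,

$$\mathrm{vol}(\Delta)\le\mathrm{vol}(L)-\mathrm{vol}(K)\le(d+2)^d\rho\,\mathrm{vol}(K).$$

By maximality of $\Delta$, every point of $M$ has all its barycentric coordinates at most $1$. Hence $M$ lies in a translate of $-d\Delta$, and $\mathrm{vol}(M)\le d^d\,\mathrm{vol}(\Delta)$. ∎

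*Proof. (Of Lemma 3)* At most $d+1$ entries lie outside the affine hull of the others. Call the remaining entries with $x\notin I_\rho(S\setminus x)$ *bad*.

If there is a bad entry, $K=\mathrm{conv}(S)$ is full-dimensional. By affine invariance and John's theorem, assume $B\subseteq K\subseteq dB$. Write $K_x=\mathrm{conv}(S\setminus x)$. Every bad entry satisfies

$$\mathrm{vol}(K\setminus K_x)\ge\tfrac\rho2\,\mathrm{vol}(K).$$

Put $h=\rho^{2/(d+1)}$ and split the bad entries into two kinds.

*Entries with $\mathrm{dist}(x,K_x)\le h$.* Here $K\subseteq K_x+hB\subseteq K_x+hK$, and comparing support functions gives $(1-h)K\subseteq K_x$. So $K\setminus K_x$ lies in $K\setminus(1-h)K$, which has volume at most $dh\,\mathrm{vol}(K)$. By Carathéodory's theorem, each point of $K$ belongs to $K\setminus K_x$ for at most $d+1$ entries $x$. There are thus at most $2d(d+1)h/\rho$ entries of this kind.

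*Entries with $\mathrm{dist}(x,K_x)>h$.* We use the packing argument of Dudley (1974) and Bronshtein & Ivanov (1975). Let $u_x$ be the unit vector pointing to $x$ from its projection on $K_x$. Then $\langle x-y,u_x\rangle>h$ for all $y\in K_x$, and $x+u_x$ is at distance exactly $1$ from $K$. Two entries of this kind satisfy

$$|(x+u_x)-(y+u_y)|^2\ge2\langle x-y,u_x-u_y\rangle>4h.$$

So the open balls of radius $r=\sqrt h$ around the points $x+u_x$ are disjoint. With $L=K+(1-r)B$, they lie in

$$(L+2rB)\setminus L\subseteq(1+2r)L\setminus L,$$

a set of volume at most $C_dr$. There are thus at most $C_d\,h^{-(d-1)/2}$ entries of this kind.

Both counts are at most $C_d\,\rho^{-(d-1)/(d+1)}$. ∎

*Proof. (Of Lemma 4)* Put $p=d+\alpha$ and $V=f^{-1/p}$. An affine change of the original coordinates changes the whitened coordinates only by an orthogonal map, so we are free to normalize $f$.

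First, $\inf V>0$. To see this, choose $t$ such that $E=\{V\le t\}$ has positive volume. If $V(x)=s\le t$, then $V\le2s$ on $(1-s/t)x+(s/t)E$. Hence $1\ge(2s)^{-p}(s/t)^d\,\mathrm{vol}(E)$, which bounds $s$ below because $p>d$.

Dilate and translate so that $\inf V=1$ and $V(0)\le2$. The convex set $E_3=\{V\le3\}$ contains $0$ and has volume at most $3^p$. By convexity, $\{V\le s\}\subseteq sE_3$ for all $s\ge1$. In particular $E_3$ has positive volume, and so it is bounded.

Apply a volume-preserving linear map that makes the John ellipsoid of $E_3$ a ball. Then $E_3\subseteq RB$ with $R=R(d,\alpha)$. Hence $V(x)\ge\max\{1,|x|/R\}$, and

$$f(x)\le F(x):=C_{d,\alpha}(1+|x|)^{-p}.$$

Let $\mathcal B_T$ be the set of $k$-tuples for which $|\hat\mu|>T$ or $\hat\Sigma$ has an eigenvalue outside $[1/T,T]$. As $T\to\infty$, these sets decrease to the null set on which $\hat\Sigma$ is singular. Since $F$ is integrable, some $T=T(d,\alpha,k)$ gives $\int_{\mathcal B_T}\prod_iF(y_i)\,dy\le0.01$. Outside $\mathcal B_T$, the whitened density $\det(\hat\Sigma)^{1/2}f(\hat\mu+\hat\Sigma^{1/2}x)$ satisfies the claimed bound. ∎

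## C. Proofs for fixed dimension

*Proof. (Of Lemma 5)* By Lemma 1, the expected number of points of the second minority sample in $G$ is at most $d+1$. With probability at least $0.99$ there are at most $k$ of them, and then $G\subseteq G'$.

Given the SVM, the values of $\langle w,\cdot\rangle$ on that sample are independent with a continuous distribution. So $D^-(G')$ is distributed as the $(k+1)$-th smallest of $m$ uniform variables, with mean $(k+1)/(m+1)$. Given $s$ as well, the $k$ points above it, taken in their original order, are independent with law $\nu$. The two remaining bounds follow from Markov's inequality and Lemma 1. ∎

*Proof. (Of Theorem 2(a))* Constants depend only on $d$ and $\alpha$. Take $k=100(d+1)$.

*The separable case.* We show that for $\eta=0$, with two samples of each size $n\ge m>k$, we can achieve

$$\mathrm{wce}\le C\,m^{-\frac{d-1}{2d}}n^{-\frac{d+1}{2d}}\quad\text{with probability at least }0.95.\tag{1}$$

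For $d=1$, predict majority exactly on $\mathrm{conv}(S)$. The minority error is zero and the expected majority error is at most $2/(n+1)$, which gives (1).

For $d\ge2$, use the learner of Section 4.1. Apply Lemma 5, and apply Lemma 4 to the $\alpha$-convex law $\nu$. With probability at least $0.96$, we have $D^+(G^c)\le C/n$, and the whitened density of $D^-$ is at most $(C/m)\,2^{-j(d+\alpha)}$ on $G\cap(B_j\setminus B_{j-1})$ for every $j$.

The minority is carried by $H^*$, which almost surely contains no point of $S$. The part of $H^*\cap(B_j\setminus B_{j-1})$ that is labeled majority has volume at most $C\rho_j2^{jd}$. This follows from Lemma 2 if $\rho_j\le1$, and is trivial otherwise. Hence

$$D^-(A^c)\le\frac{C\rho}m\sum_{j\ge0}(j+1)^62^{-j\alpha}\le\frac{C\rho}m.$$

For the majority, condition on Steps 1 and 2, and let $X\sim D^+$ be a fresh point. The $n+1$ points of $S\cup\{X\}$ are exchangeable. Applying Lemma 3 to those that fall in $B_j$ gives, for $\rho_j\le1$,

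$$\Pr\big(X\in B_j,\ X\notin I_{\rho_j}(S\cap B_j)\big)\le\frac{C}{n+1}\,\rho_j^{-\frac{d-1}{d+1}}\le\frac{C\rho^{-\frac{d-1}{d+1}}}{n\,(j+1)^2}.$$

The last step uses $(d-1)/(d+1)\ge1/3$. Sum over $j$ and apply Markov's inequality. With probability at least $0.99$,

$$D^+(A\cap G)\le C\rho^{-\frac{d-1}{d+1}}/n.$$

Substituting the value of $\rho$ proves (1).

*General $\eta$ and $\delta$.* Let $q=\lceil50\log(1/\delta)\rceil$ and

$$m'=\Big\lfloor\min\Big\{\frac m{2q},\frac1{200\eta}\Big\}\Big\rfloor,\qquad n'=\Big\lfloor\min\Big\{\frac n{2q},\frac1{200\eta}\Big\}\Big\rfloor.$$

Since $m\ge C\log(1/\delta)$, we can have $m'\le k$ only if $\eta>1/(200(k+1))$, and then the claim is trivial. Otherwise, run the learner above on $q$ disjoint batches with sizes $m',n'$, and take a majority vote.

The pair $D^+(\cdot\mid(H^*)^c)$, $D^-(\cdot\mid H^*)$ is $0$-separable, and its minority is $\alpha$-convex. A batch can be coupled to equal a batch from this pair, except with probability $2(m'+n')\eta\le0.02$. Class errors under the two pairs differ by at most $\eta$. So each batch, independently and with probability at least $0.9$, has worst-class error at most

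$$e=\eta+C\,m'^{-\frac{d-1}{2d}}\,n'^{-\frac{d+1}{2d}}.$$

By Hoeffding's inequality, at least $3q/4$ batches succeed with probability at least $1-\delta$. A point misclassified by the vote is then misclassified by at least $q/4$ successful batches. By Markov's inequality, the vote has worst-class error at most $4e$, which is the claimed bound. ∎

The remaining lower bounds share one lemma. In each pair $(P,Q)$ below, $P$ is the majority.

**Lemma 7.** *Consider a reference pair $(P_*,Q_*)$ and pairs $(P_z,Q_z)$ with a random index $z$, such that*

$$\mathrm{TV}(P_z,P_*)\le\frac1{20n},\qquad\mathrm{TV}(Q_z,Q_*)\le\frac1{20m}.$$

*Suppose there are probability measures $R_z$ and a number $\omega>0$ with $\omega R_z\le Q_z$ and $\omega\,\mathbb E_zR_z\le P_*$. Then every learner has $\mathrm{wce}\ge\omega/4$ with probability at least $1/6$ on the reference pair or on one of the pairs $(P_z,Q_z)$.*

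*Proof.* Run the learner on the reference pair. If $\mathbb E_zR_z(A)\ge1/2$ with probability at least $1/6$, we are done, because this event forces $P_*(A)\ge\omega/2$.

Otherwise, with probability at least $5/6$ we have $\mathbb E_zR_z(A^c)>1/2$, and hence $\Pr_z(R_z(A^c)\ge1/4)\ge1/3$. So some fixed $z$ has $Q_z(A^c)\ge\omega/4$ with probability at least $5/18$. Drawing the data from $(P_z,Q_z)$ instead changes this probability by at most $1/10$, and $5/18-1/10>1/6$. ∎

*Proof. (Of Theorem 2(b))* If $\eta\ge1/m$, take the uniform distributions on two unit cubes that overlap in a slab of volume $2\eta$. This pair is $\eta$-separable and every classifier has $\mathrm{wce}\ge\eta$, which suffices.

Assume now that $\eta<1/m$, and set

$$u=\max\{\eta,1/n\},\qquad J=(mu)^{-1/(2d)}\ge1,\qquad T=20\,u^{-2/(d+1)}\ge20J^2.$$

Write points as $(x,t)\in\mathbb R^{d-1}\times\mathbb R$.

*The majority.* Let $P_*$ be uniform on $K=\{|x|^2\le t\le T\}$. Its volume is $\kappa T^{(d+1)/2}$, where $\kappa=\int(1-|x|^2)_+\,dx$. Let $z$ be uniform on the $N\ge cJ^{d-1}$ points of $(2\mathbb Z)^{d-1}$ with $|z|\le J$. Define

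$$H_z=\{t\le2\langle z,x\rangle-|z|^2+1\},\qquad C_z=\{|x|^2\le t\le|x|^2+1-|x-z|^2\}.$$

On $C_z$ we have $|x|\le2J$ and $0\le t\le5J^2$, so $C_z=K\cap H_z$. These caps have disjoint interiors, volume $\kappa$, and mass

$$P_*(C_z)=20^{-(d+1)/2}u\le u/20.$$

If $u=\eta$, put $P_z=P_*$. Otherwise let $P_z$ be uniform on $K\setminus H_z$. In both cases $P_z(H_z)\le\eta$ and $\mathrm{TV}(P_z,P_*)\le1/(20n)$.

*The minority.* For $r\ge0$, let $g_0(r)=r^2+2J^2$ and $g_1(r)=g_0(r)-(6J-r)_+^2$. On $[0,6J]$, the function $g_1$ is the tangent line $12Jr-34J^2$ of $g_0$. Both functions are convex and increasing, so

$$L_i=\{-T'\le t\le-g_i(|x|)\},\qquad i=0,1,$$

are convex bodies with $L_0\subseteq L_1$. Moreover,

$$\mathrm{vol}(L_1\setminus L_0)\le\int(6J-|x|)_+^2\,dx=\lambda J^{d+1},$$

where $\lambda$ depends only on $d$. Choose $T'$ so that $\mathrm{vol}(L_0)=20m\lambda J^{d+1}$.

We have $L_0\subseteq H_z$, because $|x+z|^2+2J^2-2|z|^2+1\ge0$. We also have $C_z\subseteq L_1$, because $-g_1(r)\ge10J^2$ for $r\le2J$.

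Let $Q_*$ be uniform on $L_0$, and let $Q_z$ be uniform on $L_1\cap H_z$. Then

$$\mathrm{TV}(Q_z,Q_*)\le\frac1{20m},\qquad Q_z(C_z)\ge\frac{\kappa}{21m\lambda J^{d+1}}.$$

The halfspace $H_z$ shows that $(P_z,Q_z)$ is $\eta$-separable. The hyperplane $t=-1$ separates the reference pair.

Apply Lemma 7 with $R_z$ uniform on $C_z$ and

$$\omega=\min\Big\{N\,20^{-(d+1)/2}u,\ \frac\kappa{21m\lambda J^{d+1}}\Big\}\ge c\,m^{-\frac{d-1}{2d}}\,u^{\frac{d+1}{2d}}.$$

Since $\eta+1/m\le2/m$ and $\eta+1/n\le2u$, the theorem follows. ∎

**Remark 1.** Without an assumption on the minority, majority data do not help for $d\ge2$. In a plane, let $P_*$ be uniform on $20n$ points $z$ of the arc $\{(s,s^2):0\le s\le1\}$, and let $P_z$ be uniform on all of them but $z$. Let $Q_*$ be the point mass at $(0,-2)$, and let $Q_z$ move mass $\omega=1/(20m)$ from there to $z$. All these pairs are $0$-separable. Lemma 7, with $R_z$ the point mass at $z$, gives error $1/(80m)$.

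## D. Proofs for high dimensions

A random vector is *isotropic* if it has mean zero and identity covariance. A *gauge* is a finite, nonnegative, convex, positively homogeneous function. We use four known results, all with absolute constants.

- **(F1)** An isotropic log-concave density on $\mathbb R^j$ is bounded by $C^j$ (Klartag & Lehec, 2025).
- **(F2)** If $X$ is isotropic and log-concave in $\mathbb R^d$ with $d\ge2$, and $Z$ is standard Gaussian, then $\mathbb E\|Z\|\le C_1\log d\cdot\mathbb E\|X\|$ for every gauge (Bizeul & Klartag, 2025, Corollary 1.6).
- **(F3)** For $k\ge Cd$ independent copies $X_i$ of an isotropic log-concave vector, $\|\frac1k\sum_iX_iX_i^\top-I\|_{\mathrm{op}}\le1/4$ with probability at least $0.995$ (Adamczak et al., 2010).
- **(F4)** Draw $n\ge2$ independent points from any distribution on $\mathbb R^d$. With probability at least $0.99$, every halfspace containing none of them has mass at most $Cd\log n/n$ (Blumer et al., 1989).

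*Proof. (Of Lemma 6)* Put $L=\log(1/\epsilon)$ and let $X\sim\nu(\cdot\mid U)$. This vector is log-concave. Denote its mean by $z$, its covariance by $\Sigma$, and the eigenvalues of $\Sigma$ by $\lambda_i$.

*The mean is small.* One-dimensional marginals of $\nu$ are log-concave with bounded mean and variance, so $\int e^{c\langle u,x\rangle}d\nu\le C$ for unit vectors $u$. Jensen's inequality gives $e^{c\langle u,z\rangle}\le C/\epsilon$. Hence $|z|\le CL$.

*Few directions are thin.* By (F1), the marginal of $\nu$ on any $j$-dimensional subspace has density at most $C_2^j$. The corresponding marginal of $X$ has density at most $C_2^j/\epsilon$, and so has entropy at least $-j\log C_2-L$.

Put $c_1=1/(2\pi eC_2^2)$, and take the subspace spanned by the eigenvectors with $\lambda_i<c_1$. Since Gaussians maximize entropy for a given covariance, the entropy of this marginal is at most $\frac12\sum_{\lambda_i<c_1}\log(2\pi e\lambda_i)$. Therefore

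$$\sum_{\lambda_i<c_1}\log(c_1/\lambda_i)\le2L.\tag{2}$$

*A small Gaussian fits in $U$.* The point $z$ is interior to $U$. Let $\|\cdot\|$ be the gauge of $U-z$, so that $\|X-z\|\le1$. Apply (F2) to $\Sigma^{-1/2}(X-z)$ with the gauge $y\mapsto\|\Sigma^{1/2}y\|$. This gives $\mathbb E\|\Sigma^{1/2}Z\|\le C_1\log d$.

Let $\Sigma'$ be $\Sigma$ with its eigenvalues capped at $c_1$. Since $\Sigma'\preceq\Sigma$, Jensen's inequality gives the same bound for $\Sigma'$. With $s=1/(2C_1\log d)$, Markov's inequality shows that $\gamma'=\mathcal N(z,s^2\Sigma')$ satisfies $\gamma'(U)\ge1/2$.

*Change of measure.* Define $\gamma=\mathcal N(0,s^2c_1I)$, which depends only on $d$. By (2) and the formula for the divergence between Gaussians,

$$\mathrm{KL}(\gamma'\,\|\,\gamma)\le\frac{|z|^2}{2s^2c_1}+L\le CL^2\log^2d.$$

The data processing inequality for the event $U$ gives $\mathrm{KL}(\gamma'\|\gamma)\ge\frac12\log(1/\gamma(U))-\log2$. The lemma follows. ∎

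*Proof. (Of Theorem 3)* It suffices to prove $\mathrm{wce}\le C\epsilon d/m$, since we can then replace $\epsilon$ by $\epsilon/C$. As in Appendix C, we may assume that $\eta=0$. This costs probability $(m+n)\eta\le0.02$ and additional error $\eta\le\epsilon/m$.

Split each sample in half and run Steps 1 and 2 with $k=C_0d$, for a large constant $C_0$. In coordinates where $\nu$ is isotropic, $\mathbb E|\hat\mu|^2=d/k$. Together with (F3), this gives $|\hat\mu|^2\le\frac14$ and $\frac12I\preceq\hat\Sigma\preceq\frac54I$ with probability at least $0.99$. On this event, $\nu$ satisfies the hypotheses of Lemma 6 in whitened coordinates.

Let $2v$ be the lower bound in Lemma 6, and let $S$ be the second majority sample. Start with $A'=\emptyset$. While some open halfspace $H$ with rational coefficients avoids $S$ and has $\gamma(H\setminus A')>v$, add it to $A'$. This stops after at most $1/v$ rounds. Output $A=G^c\cup A'$.

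The halfspace $H^*$ avoids $S$, and it is a limit in $\gamma$-measure of rational halfspaces that avoid $S$. So $\gamma(H^*\setminus A')\le v$ at termination. The set $H^*\setminus A'$ is an intersection of halfspaces, so Lemma 6 gives $\nu(H^*\setminus A')<\epsilon$.

By Lemma 5, (F4) and the assumption on $n$,

$$D^-(A^c)\le\epsilon\,D^-(G')\le\frac{C\epsilon d}m,\qquad D^+(A)\le\frac{Cd}n+\frac{Cd\log n}{vn}\le\frac{C\epsilon d}m.$$

The failure probabilities add up to at most $0.07$. ∎

*Proof. (Of Theorem 4)* We hide an exponential tail in a random direction of a Gaussian minority. Put

$$u=\frac1{120m},\qquad r=\sqrt{2\log(120m)},\qquad L=\sqrt{8\log(120n)}.$$

Let $\varphi(s)=s^2/2$ for $s\le r$ and $\varphi(s)=rs-r^2/2$ for $s>r$. Let $\xi$ be the log-concave law on $\mathbb R$ with density proportional to $e^{-\varphi}$. We have $\varphi(s)\le s^2/2$ everywhere and $\int_r^\infty e^{-\varphi}=u/r$. Hence $\mathrm{TV}(\xi,\mathcal N(0,1))\le u$, and the density of $\xi$ is at least $e^{-rs}/3$ for $s\ge0$.

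*The minority.* Write points as $(x,t)\in\mathbb R^{d-1}\times\mathbb R$, and let $\theta$ be uniform on the unit sphere of $\mathbb R^{d-1}$. Define a log-concave law $\tilde Q_\theta$ by three independent parts. Both $\langle\theta,x\rangle$ and $t+3L$ have law $\xi$, and the component of $x$ orthogonal to $\theta$ is standard Gaussian.

Let $\Gamma=\mathcal N((0,-3L),I)$ and

$$H_\theta=\{t<\langle\theta,x\rangle-L\},\qquad Q_\theta=\tilde Q_\theta(\cdot\mid H_\theta),\qquad Q_*=\Gamma(\cdot\mid t<0).$$

Then $\mathrm{TV}(\tilde Q_\theta,\Gamma)\le2u$, $\Gamma(H_\theta^c)\le e^{-L^2}\le u$, and $\Gamma(t\ge0)\le u$. In particular $\tilde Q_\theta(H_\theta^c)\le3u$, and

$$\mathrm{TV}(Q_\theta,Q_*)\le3u+2u+u=\frac1{20m}.$$

The set $W_\theta=\{0\le t\le1,\ L+1<\langle\theta,x\rangle\le L+2\}$ lies in $H_\theta$. Its mass $\omega=\tilde Q_\theta(W_\theta)$ does not depend on $\theta$, and $\omega\ge e^{-r(4L+3)}/9$. Let $R_\theta=\tilde Q_\theta(\cdot\mid W_\theta)$, so that $\omega R_\theta\le Q_\theta$.

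*The majority.* Let $P_*=\mathbb E_{\theta'}R_{\theta'}$, with $\theta'$ uniform on the sphere. It is carried by $\{t\ge0\}$, so the reference pair is $0$-separable.

Fix $\theta$. Under $P_*$ we have $\langle\theta,x\rangle=Y\langle\theta,\theta'\rangle+Z$, where $0\le Y\le2L$ and, given $\theta'$, the variable $Z$ is a centered Gaussian of variance at most $1$. The spherical cap bound and the Gaussian tail bound give

$$P_*(H_\theta)\le\Pr\big(\langle\theta,\theta'\rangle>\tfrac14\big)+\Pr\big(Z>\tfrac L2\big)\le e^{-(d-1)/32}+e^{-L^2/8}\le\frac1{20n}.$$

Let $P_\theta=P_*(\cdot\mid H_\theta^c)$. Then $\mathrm{TV}(P_\theta,P_*)\le1/(20n)$, and $H_\theta$ separates $(P_\theta,Q_\theta)$ exactly.

Lemma 7 gives error at least $\omega/4\ge\exp(-C\sqrt{\log m\log n})$ with probability at least $1/6$. ∎
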